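# On the Existence of an Agent that Cooperates with Every Socially Rational Partner

Claude

*Autonomous unpublished manuscript*

## Abstract

An artificial agent will often meet partners whose preferences and conventions it has never seen. Loftin, Bandyopadhyay and Çelikok model such partners as *socially intelligent*: they have low regret against everyone, and they reach efficient equilibrium payoffs with one another. They argue that an outsider must learn to cooperate by observing the population. We show that, in almost every game, no observations are needed once the partner's average regret is small enough. For any finite set of nondegenerate private types and any known bound $\epsilon$ on that regret, we construct one agent with two properties. Its own average regret is $O(\epsilon)$ against every partner. With *every* partner that obeys the bound, it brings the empirical joint play within $O(\epsilon)$ of a Pareto-optimal Nash equilibrium, pure or mixed. Over $T$ stages, $\epsilon$ may be as small as order $T^{-1/2}$. This answers, for nondegenerate games, a question of Loftin, Çelikok and Oliehoek. We also show that neither the known regret bound nor nondegeneracy can be dropped, and that the constant must grow exponentially with the number of types, as ours does.

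## 1 Introduction

We study cooperation in finitely repeated, two-player, general-sum games in which each agent knows only its own payoffs. Loftin, Bandyopadhyay and Çelikok [1] call a population *socially intelligent* if each member is Hannan-consistent and each pair of members does nearly as well as in some Pareto-optimal Nash equilibrium. Members may rely on a secret handshake, so [1] turns to learning from records of their play. The number of episodes required by its upper bound is exponential in the time the population takes to coordinate.

Behind that work lies a question posed by Loftin, Çelikok and Oliehoek [2]: *is there a single agent that can cooperate with every socially intelligent partner?* They note that a partner whose handshake fails may switch to an arbitrary consistent strategy. Such an agent would therefore have to cooperate with every no-regret learner, which they remark is impossible in general, citing [3]. There are further reasons for doubt. No-regret play need only approach the coarse correlated equilibria, and standard no-regret dynamics cannot stabilize mixed Nash equilibria [4].

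Our main result is that the agent exists in every nondegenerate game, provided it knows a bound on its partner's regret. It needs no data, no shared convention and no knowledge of the partner's algorithm or type. In particular, one player with $O(\sqrt T)$ regret can unilaterally bring the empirical play within $O(T^{-1/2})$ of an efficient Nash equilibrium, against all opponents that obey a given $O(\sqrt T)$ regret bound.

We call the construction *rank-then-steer*. It rests on three observations.

1. The equilibrium that is best for our agent is Pareto-optimal among equilibria, and the agent can rank equilibria using only its own payoffs.
2. The partner's equilibrium strategy does not move when the partner's payoffs are slightly perturbed. Our agent plays its side of the equilibrium of a perturbed game, and learns the perturbation online. Any sustained departure from the partner's equilibrium strategy then gives the partner regret.
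3. The agent can try candidate equilibria from best to worst. A consistent partner cannot sustain a false candidate, and cannot escape a true one that is steered correctly.

Section 2 gives the model and two basic lemmas. Section 3 states the problem and proves limits on any solution. Section 4 presents the agent and the main theorem.

## 2 Preliminaries

**Repeated games with private types.** We use the model of [1], except that the type space $\Theta$ may be infinite. Each agent has $N\ge2$ actions. A type is a matrix of payoffs in $[0,1]$. Each agent knows its own type and its index $i\in\{1,2\}$. The agents move simultaneously for $T$ stages, and a strategy maps the agent's type and the history of joint actions to a distribution in $\Delta(N)$.

We call agent 1 the *AI* and agent 2 the *partner*. The constructions apply equally with the roles exchanged. Their actions at stage $t$ are $a_t$ and $b_t$. Their payoff matrices are $A$ and $B$, both with rows indexed by the AI's action.

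We write $M(x,y)=x^\top My$ and identify an action $a$ with the unit vector $e_a$. Matrix norms and the inner product $\langle\cdot,\cdot\rangle$ are entrywise. The matrix $Z_t=\sum_{s\le t}e_{a_s}e_{b_s}^\top$ counts joint actions. Throughout,

$$0<\delta\le \tfrac12,\qquad \epsilon\ge\sqrt{\ln(2/\delta)/T},\qquad R=\epsilon T. \tag{1}$$

In particular $R\ge\sqrt T\ge1$.

### 2.1 Consistency

The partner's external regret after $t$ stages is $\max_b\sum_{s\le t}[B(a_s,b)-B(a_s,b_s)]$. The AI's is defined in the same way.

**Definition 2.1 (Consistency [1]).** An agent is *$(\delta,\epsilon,T)$-consistent* if, for each of its types and against every strategy, its regret after $T$ stages is at most $\epsilon T$ with probability at least $1-\delta$.

The multiplicative weights rule (MW), tuned for horizon $T$, has regret at most

$$\sqrt{(T/2)\ln N}+\sqrt{(T/2)\ln(1/\delta)} \tag{2}$$

at all $t\le T$ simultaneously, with probability at least $1-\delta$. This follows from [5, Theorem 2.2] and the maximal Azuma–Hoeffding inequality. Although Definition 2.1 concerns only the final stage, it implies a bound at every stage.

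**Lemma 2.2.** *Against any strategy, with probability at least $1-2\delta$, a $(\delta,\epsilon,T)$-consistent agent has regret at most $2R$ at every $t\le T$.*

### 2.2 Compatibility and social intelligence

A *Pareto-optimal Nash equilibrium* (PONE) is a Nash equilibrium of the stage game such that no other equilibrium is strictly better for both agents.

**Definition 2.3 (Compatibility [1]).** Two agents are *$(\delta,\epsilon,T)$-compatible* if, for every pair of types, with probability at least $1-\delta$ there is a PONE whose payoff to each agent exceeds that agent's realized average payoff by at most $\epsilon$.

**Definition 2.4 (Social intelligence [1]).** A class of agents is *$(\delta,\epsilon,T)$-socially intelligent* if its members are $(\delta,\epsilon,T)$-consistent and any two of them, possibly equal, are $(\delta,\epsilon,T)$-compatible. An agent is socially intelligent if it forms such a class by itself.

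### 2.3 Nondegenerate types

**Definition 2.5 (Nondegeneracy).** An agent's payoff matrix is *nondegenerate* if, against every mixed strategy with support size $k$, the agent has at most $k$ pure best responses [6]. For $0<\kappa\le\frac12$, the matrix is *$\kappa$-nondegenerate* if every real matrix within $\|\cdot\|_\infty$-distance $\kappa$ is nondegenerate.

Degenerate matrices form a closed set of measure zero. Thus almost every finite type space consists of $\kappa$-nondegenerate matrices for some $\kappa>0$.

Fix $A$. Let $I(y)$ be the set of the AI's pure best responses to $y$. Let $Y(M)$ be the set of partner strategies that occur in Nash equilibria of $(A,M)$. Finally, let

$$g(x,y)=\max_bB(x,b)-B(x,y).$$

**Lemma 2.6.** *Let $A$ and $B$ be $\kappa$-nondegenerate.*

*(a) The set $Y(B)$ is finite, and $Y(M)=Y(B)$ whenever $\|M-B\|_\infty\le\kappa$. For each such $M$ and each $y\in Y(B)$, exactly one $x$ makes $(x,y)$ an equilibrium of $(A,M)$. Its support is $I(y)$.*

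*(b) Let $y\in Y(B')$ for some nondegenerate $B'$, and let $x$ be a distribution on $I(y)$. If $y\notin Y(B)$, then $g(x,y)\ge\kappa^2$. If $(x^*,y)$ is an equilibrium of $(A,B)$, then $g(x,y)\ge\kappa^2\|x-x^*\|_1$.*

Part (a) is a form of the classical stability of equilibria in nondegenerate games. Appendix A proves both lemmas of this section.

## 3 Cooperating without Observations

We seek an AI strategy that is itself consistent and is compatible with every $(\delta,\epsilon,T)$-consistent partner. It may depend on $\Theta$, $\delta$, $\epsilon$ and $T$, but it receives no data.

This goal is stronger than that of [1], which is to minimize *altruistic regret*: the partner's total shortfall relative to its least favourable PONE. That objective places no requirement on the AI's own payoff or regret.

We first establish three limits. Two of the proofs use results of Section 4, which do not depend on this section.

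### 3.1 Consistency without a known regret bound

**Proposition 3.1.** *Let both agents have payoff matrix $\mathrm{diag}(1,\frac12)$, so that the only PONE pays $1$ to each. For every $(\delta,\epsilon,T)$-consistent agent, there is a $(\delta,5500\epsilon,T)$-consistent partner that holds both average payoffs to at most $\frac12+5500\epsilon$ with probability at least $1-3\delta$.*

*Proof.* The matrix is $\frac15$-nondegenerate. Let the partner use Theorem 4.3 with $N=2$, $m=1$ and the inferior pure equilibrium ranked first. Then $\Lambda=5500$. ∎

No agent with vanishing average regret can therefore cooperate with all such agents. To cooperate with all partners at regret level $\epsilon$, an agent must itself tolerate regret of order $\epsilon$.

### 3.2 Consistency without nondegeneracy

**Proposition 3.2.** *There is a degenerate $2\times2$ game and a partner with zero regret such that, whatever the AI does, every PONE exceeds one of the two realized average payoffs by at least $2/9$.*

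*Proof.* Let $A=\mathrm{diag}(1,\frac12)$. The partner receives $1$ when the AI plays its first action and $0$ otherwise. Always playing the second action then has zero regret.

One equilibrium pays $(1,1)$. So in every PONE the AI plays its first action, the partner receives $1$, and the AI receives at least $\frac13$. If the AI plays its second action with frequency $p$, the two shortfalls are at least $p$ and $\frac13-\frac p2$. The larger is at least $\frac29$. ∎

### 3.3 Lower bound for socially intelligent partners

**Theorem 3.3.** *Let $\ell\ge16$ be a power of two, let $N=44\ell+2$, and let $q$ be even with $2\le q\le2^{\ell/8}$. Put*

$$\kappa=\frac1{204N^3},\qquad \epsilon=5(\ell/6)^{-q/2}.$$

*There is a space of $q+1$ types, all $\kappa$-nondegenerate, with the following property. For every $\delta$, all sufficiently large $T$ and every AI strategy, there are a $(\delta,\epsilon,T)$-socially intelligent partner and a pair of types such that, with probability at least $\frac13$, the AI's average payoff is at least $\frac1{200}$ below its payoff in every PONE.*

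The proof is in Appendix B. It follows that a compatibility error of the form $\Lambda\epsilon$ requires $\Lambda=(1/\kappa)^{\Omega(|\Theta|)}$ in the worst case, even if the AI need not be consistent. This quantity can be doubly exponential in $N$.

## 4 Upper bound for all consistent partners

**Assumption 4.1.** Every type is $\kappa$-nondegenerate. There are $m$ *model* types such that every type is within $\|\cdot\|_\infty$-distance $\kappa/2$ of one of them.

One can always take $m\le\min\{|\Theta|,\lceil2/\kappa\rceil^{N^2}\}$. If the partner's type is public, as in [2], it is the only model needed and the results hold with $m=1$.

**Steering.** Let $\hat B$ be a model and let $y\in Y(\hat B)$. The rule $\mathrm{Steer}(\hat B,y)$ maintains two $N\times N$ matrices $W$ and $D$, both initially zero. At each stage it acts as follows.

1. Set $M_t=\hat B-\kappa W$. Let $x_t$ be the strategy for which $(x_t,y)$ is an equilibrium of $(A,M_t)$.
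2. Play $a_t\sim x_t$, observe $b_t$, and put $d_t=e_{a_t}(y-e_{b_t})^\top$.
3. Add $d_t$ to $D$. Add $(N/\sqrt T)\,d_t$ to $W$, and clip the entries of $W$ to $[-1,1]$.

By Lemma 2.6(a), $x_t$ exists and every action played is a best response to $y$.

The *discrepancy* $D$ is small only if the partner's play looks like $y$ conditionally on each action of the AI. Its inner product $\langle B,D\rangle$ is the partner's regret during the run for not having played $y$. The next lemma says that a large discrepancy forces this regret to be large.

**Lemma 4.2.** *Suppose the AI runs steering rules one after another, switching at times determined by the history. Against any partner, the following holds with probability at least $1-\delta$. At every stage of every run $\mathrm{Steer}(\hat B,y)$, and for every $B$ with $\|B-\hat B\|_\infty\le\kappa/2$,*

$$\langle B,D\rangle\ \ge\ \frac\kappa2\|D\|_1-(N+6)R .$$

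**Rank-then-steer strategy.** The AI fixes a total order $\succeq$ on $\Delta(N)$, which may depend on its own type. The *top equilibrium* of $(A,B)$ is the one whose partner strategy ranks highest. Define

$$S_k=(N+9)(4/\kappa^3)^kR,\qquad L_k=2S_{k-1}/\kappa .$$

The strategy is as follows.

1. For each model $B_k$, let $y_k$ be the highest element of $Y(B_k)$. Number the models so that $y_1\succeq\dots\succeq y_m$.
2. In phase $k=1,\dots,m$, run $\mathrm{Steer}(B_k,y_k)$ afresh. End the phase after the first stage at which $\|D\|_1>L_k-2$.
3. If phase $m$ ends, run MW afresh for the remaining stages.

**Theorem 4.3.** *Under Assumption 4.1, let $\Lambda=(N+9)(4/\kappa^3)^m$.*

*(i) The rank-then-steer strategy is $(\delta,\Lambda\epsilon,T)$-consistent.*

*(ii) For every pair of types and every $(\delta,\epsilon,T)$-consistent partner, with probability at least $1-3\delta$,*

$$\max_{t\le T}\big\|Z_t-t\,x^*y^{*\top}\big\|_1\ \le\ \Lambda\epsilon T,$$

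*where $(x^*,y^*)$ is the top equilibrium of the true game.*

**Proof sketch.** In phase $k$ the AI plays only best responses to $y_k$, so its regret is at most the discrepancy. This gives (i).

A candidate ranked above $y^*$ is not an equilibrium strategy of the true game. Conforming to it gives the partner regret at a linear rate, so its phase is short. Some model is close to the true type. In that model's phase, Lemma 4.2 shows that reaching the threshold would cost the partner more regret than it can afford. The thresholds grow geometrically to offset negative regret saved in earlier phases. Hence the AI never moves below $y^*$. Finally, Lemma 2.6(b) shows that the partner's consistency forces the AI's own frequencies to be close to $x^*$, which the AI need not know. Appendix C gives the full proof.

**Corollary 4.4 (Universal cooperation).** *Under Assumption 4.1:*

*(i) There is a $(\delta,\Lambda\epsilon,T)$-consistent agent $\pi_\epsilon$ that is $(3\delta,\Lambda\epsilon,T)$-compatible with every $(\delta,\epsilon,T)$-consistent agent. Its expected altruistic regret per stage is at most $\Lambda\epsilon+3\delta$.*

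*(ii) There is an agent $\pi^\star$ such that, for every $(\delta,\epsilon,T)$-socially intelligent class $\mathcal C$ (possibly empty), the class $\mathcal C\cup\{\pi^\star\}$ is $(3\delta,\Lambda^2\epsilon,T)$-socially intelligent.*

*Proof.* Rank $y$ by $\max_aA(a,y)$, breaking ties lexicographically. At an equilibrium this number is the AI's payoff. No equilibrium is better for the AI than the top one, so the top one is a PONE. Theorem 4.3 gives (i).

For (ii), let $\pi^\star$ follow $\pi_{\Lambda\epsilon}$ as agent 1 and $\pi_\epsilon$ as agent 2. By (i), it is consistent and compatible with each member of $\mathcal C$ in either role. In self-play, agent 2 is $(\delta,\Lambda\epsilon,T)$-consistent, so (i) applies to agent 1. ∎

Choosing the AI's favourite equilibrium is natural when the partner's payoffs are private. A term in those payoffs that depends only on the AI's action changes neither the partner's regret nor the equilibria. A suitable such term makes any given equilibrium that is worse for the AI worse for the partner too.

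At an arbitrarily small cost in the rate, the agent need not know the type space.

**Corollary 4.5.** *Fix $N$. Let $(\delta_T,\epsilon_T)$ satisfy (1), and let $\omega_T\to\infty$. There are agents that use only these parameters, their index and their own payoffs, with the following property. In every nondegenerate game, for all sufficiently large $T$, the guarantees of Corollary 4.4 hold with $\omega_T$ in place of $\Lambda$ and $\Lambda^2$.*

*Proof.* Let $\Theta$ consist of all $\kappa_T$-nondegenerate types, where $\kappa_T\to0$ slowly enough that $\Lambda^2\le\omega_T$ eventually. An agent whose own type is outside $\Theta$ plays MW. Each nondegenerate type belongs to $\Theta$ for all large $T$. ∎

## 5 Related Work

The model comes from [1, 2], which build on the criteria of Powers and Shoham [7]. The upper bound of [1] controls altruistic regret alone. It assumes that the population is already compatible at a shorter horizon $\tilde T$, and it needs more than $N^{2\tilde T}$ episodes. Corollary 4.4 controls both agents' payoffs and the AI's regret, with no episodes and no compatibility assumption. The coefficient of $\epsilon$ in [1] is an absolute constant, so that bound remains relevant when $\Lambda\epsilon$ is large. On the other hand, a zero-shot impossibility of the kind argued in [1] cannot persist as $\epsilon,\delta\to0$ on a fixed finite space of nondegenerate types.

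Loftin and Oliehoek [3] prove an impossibility result for adaptive partners, and Zhang, Ma and Mazumdar [8] prove one for no-regret learners with unknown payoffs. In both, the partner is chosen after the AI, with no prescribed bound on how slowly it adapts. This is the situation of Proposition 3.1.

Deng, Schneider and Sivan [9] show how to obtain the Stackelberg value against a no-regret learner. Brown, Schneider and Vodrahalli [10] treat unknown payoffs by simulating best-response queries in geometrically growing phases. They also give an exponential lower bound against mean-based learners. Our growing thresholds follow their idea. A Stackelberg leader generally has linear regret, however, so these strategies are not consistent.

Earlier methods for reaching equilibria in general games prescribe the behaviour of both players. Examples include pairs of no-regret learners built to reach a given equilibrium [10, 11], regret testing [12], and rules that select efficient pure equilibria [13]. Dinh et al. [14] let one informed player guide the other to equilibrium, in zero-sum games and against particular families of learners. Theorem 4.3 prescribes one player's behaviour in a general-sum game and assumes only a regret bound for the other. The advantage of the player who tolerates more regret is reminiscent of reputation effects [15].

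The steering rule is an approachability strategy [16] implemented through online learning [17, 18]. Enumerating hypotheses about an unknown partner appears in goal-oriented communication [19]. The fallback to MW and the secret code in Appendix B come from [2]. Lower bounds that hide a good strategy in one of many small regions appear in [20, 21].

## 6 Conclusion

In nondegenerate games, a known bound on a partner's regret suffices for cooperation. One agent can join every socially intelligent population while losing only a constant factor in the error parameters. The worst-case constant is $(1/\kappa)^{\Theta(m)}$ on the instances of Theorem 3.3, so the guarantee is most useful for small type spaces or long interactions.

Our guarantees concern empirical joint play, not stage-by-stage mixed strategies. We make no claim of computational efficiency, since the agent computes equilibria of its models. It remains open which degenerate type spaces admit a universal agent.

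## A Proofs for Section 2

### A.1 Proof of Lemma 2.2

Take the consistent agent to be the partner, and fix its type and the AI's strategy. Let $\tau$ be the first stage at which the partner's regret exceeds $2R$. Let $\bar x$ be the AI's empirical strategy at that stage, and let $b$ be a best response to $\bar x$. The regret at $\tau$ is attained by $b$.

Modify the AI so that after $\tau$ it plays independently from $\bar x$. The later increments $B(a_t,b)-B(a_t,b_t)$ lie in $[-1,1]$ and have nonnegative conditional means. The sum of the centred increments has variance at most $T$. By Cantelli's inequality, conditionally on the history at $\tau$, the increments sum to at least $-\sqrt T$ with probability at least $\frac12$.

In that event the final regret exceeds $2R-\sqrt T\ge R$. Consistency against the modified AI gives $\frac12\Pr(\tau\le T)\le\delta$. ∎

### A.2 Proof of Lemma 2.6

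Let $M$ be nondegenerate and let $(x,y)$ be an equilibrium of $(A,M)$. Write $I=I(y)$ and $J=\operatorname{supp}y$. Let $J'$ be the set of the partner's best responses to $x$. Then

$$|\operatorname{supp}x|\le|I|\le|J|\le|J'|\le|\operatorname{supp}x|.$$

Hence $\operatorname{supp}x=I$, $J'=J$ and $|I|=|J|$. We also have the following property.

> $(*)$ If $u$ is supported in $I$, sums to zero, and $M(u,b)$ is constant over $b\in J$, then $u=0$.

To see this, suppose $u\ne0$. Move along $x+su$, $s\ge0$, until a coordinate in $I$ first vanishes or an action outside $J$ first becomes a best response. All actions of $J$ are still best responses at that point. The best responses then outnumber the support, a contradiction.

**Part (a).** By $(*)$, $y$ determines $x$. The same argument for $A$ shows that $(I,J)$ determines $y$, so $Y(M)$ is finite.

Fix $y$, and let $Q$ be the cube $\{M:\|M-B\|_\infty\le\kappa\}$. The set of $M\in Q$ with $y\in Y(M)$ is closed, by compactness of the simplex. It is also open in $Q$. Indeed, by $(*)$, the square system

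$$M(x,b)=v\quad(b\in J),\qquad \sum_{a\in I}x_a=1$$

in the unknowns $(x_a)_{a\in I}$ and $v$ is nonsingular. Its solution varies continuously with $M$. So the strict inequalities $x_a>0$ for $a\in I$ and $M(x,b)<v$ for $b\notin J$ persist nearby. Since $Q$ is connected, the set is empty or all of $Q$.

**Part (b).** We first show that $y_b>\kappa$ for all $b\in J$. This is clear if $|J|=1$. Otherwise, suppose $y_b\le\kappa$, and move this mass to another element of $J$ to obtain $y'$. Add $A(a,y)-A(a,y')$ to every entry of row $a$ of $A$, for each $a$. Entries change by at most $\kappa$. The new matrix has $|I|=|J|$ best responses to $y'$, whose support has size $|J|-1$. This contradicts the $\kappa$-nondegeneracy of $A$.

Now let $x$ be any distribution on $I$. Put $r_b=\max_{b'}B(x,b')-B(x,b)$ for $b\in J$, and $r_b=0$ otherwise. Then

$$g(x,y)=\sum_by_br_b\ge\kappa\|r\|_\infty .$$

If $\|r\|_\infty\le\kappa$, then $M=B+\mathbf 1r^\top$ lies in $Q$ and $(x,y)$ is an equilibrium of $(A,M)$. Part (a) then gives $y\in Y(B)$. This proves the first claim.

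For the second, let $u=x-x^*\neq0$. The quantity $B(u,b)+r_b$ is constant on $J$. It equals $M(u,b)$ for

$$M=B+\operatorname{sgn}(u)\,r^\top/\|u\|_1 .$$

If $\|r\|_\infty\le\kappa\|u\|_1$, then $M\in Q$ and $y\in Y(M)$, which contradicts $(*)$ for $M$. Thus $g(x,y)\ge\kappa^2\|u\|_1$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.3

**The types.** Label the actions $0,1,\dots,n$, where $n=44\ell+1$. A uniformly random $\ell$-subset of $\{2,\dots,n\}$ meets a fixed one in at least $\ell/8$ elements with probability at most

$$\binom{\ell}{\ell/8}44^{-\ell/8}\le(8e/44)^{\ell/8}\le2^{-\ell/8}.$$

We can therefore greedily choose a family $\mathcal S$ of $q$ such subsets whose pairwise intersections have size at most $\ell/8$. Write $\bar S=\{1,\dots,n\}\setminus S$ and $x(S)=\sum_{a\in S}x_a$. Define

$$\tilde A(0,y)=y_0/\ell,\qquad \tilde A(a,y)=y_a\quad(a\ge1),$$

$$\tilde B_S(x,0)=\frac{x_0+3x(S)}{4\ell}-x(\bar S),\qquad \tilde B_S(x,1)=x_1+\frac{x_0}{2\ell},\qquad \tilde B_S(x,b)=x_b\quad(b\ge2).$$

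The types are $A(x,y)=\tilde A(x,y)+100y_0$ and, for $S\in\mathcal S$, $B_S(x,y)=\tilde B_S(x,y)+4x_0$. The added terms do not affect best responses. All payoffs lie in $[-1,101]$, and the map $p\mapsto(p+1)/102$ normalizes them to $[0,1]$. The next two steps use unnormalized payoffs.

**Nondegeneracy.** Call an action *near-best* if its payoff is within $\zeta=N^{-3}=204\kappa$ of the best. It suffices to show that near-best actions never outnumber the support.

For $\tilde A$, the best payoff is at least $1/(n+\ell)>\zeta$, while actions outside $\operatorname{supp}y$ pay zero. This settles the AI's type.

For $\tilde B_S$, put $f=\max_{b\ge1}\tilde B_S(x,b)$. Then $f\ge1/(n+2\ell)\ge1/(2N)$. Each row has exactly one nonzero entry among the columns $b\ge1$. A near-best column $b\ge1$ has positive payoff, so it contains such an entry from a row in the support.

A violation therefore requires that column $0$ be near-best and that the support rows correspond to distinct near-best columns. In that case $|\tilde B_S(x,0)-f|\le\zeta$. Moreover, each nonzero number among $x_0/(2\ell),x_1,\dots,x_n$ lies in $[f-\zeta,f]$. Hence $|\tilde B_S(x,0)-\lambda f|\le n\zeta$, where

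$$\lambda=\frac i2+\frac{3j}{4\ell}-k$$

and $i$, $j$, $k$ count the support rows in $\{0\}$, $S$, $\bar S$ respectively. So $|\lambda-1|f\le N\zeta=N^{-2}$.

The equality $\lambda=1$ would require $k=0$, $i=1$ and $3j=2\ell$, which is impossible for a power of two. Since $4\ell\lambda$ is an integer, $|\lambda-1|f\ge1/(8\ell N)>N^{-2}$. This is a contradiction.

**Every PONE of $(A,B_S)$ pays the AI at least 2.** Let both agents put mass $\frac12$ on action $0$ and spread the rest uniformly over $S$. Under $\tilde A$ and $\tilde B_S$, every action in the support pays $1/(2\ell)$ and every other action pays less. This is therefore an equilibrium, and it pays both agents more than $2$.

Let $(x,y)$ be a PONE. If $x_0=0$, the partner receives at most $1$, so the AI must receive more than $2$. If $x_0>0$, then $y_0/\ell\ge y_a$ for all $a\ge1$. Thus $y_0\ge\ell/(\ell+n)\ge1/46$, and the AI receives at least $100/46>2$.

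By contrast, the AI receives at most $1$ whenever the partner does not play $0$. After normalization the gap is at least $1/102$.

**A consistent partner.** The strategy $\sigma$ for type $B_S$ runs MW on the actions $1,\dots,n$, whose payoffs do not depend on $S$. Let $\tau_S$ be the first $t\ge\epsilon T/4$ at which action $0$ is a best response to the AI's empirical strategy. After $\tau_S$, the partner runs MW afresh on all actions. With type $A$, or in the role of agent 1, $\sigma$ is plain MW.

At any $t<\tau_S$, either $t<\epsilon T/4$ or a best fixed action lies in $\{1,\dots,n\}$. Applying (2) twice with $\delta/2$, the final regret is at most $\epsilon T/4+O(\sqrt T)$ with probability at least $1-\delta$. So $\sigma$ is $(\delta,\epsilon/2,T)$-consistent for large $T$.

**Few types can be triggered.** Suppose action $0$ is a best response to $x$ under $B_S$. We have $\tilde B_S(x,0)\le\frac3{4\ell}-x(\bar S)$. Comparing column $0$ with the other columns gives

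$$x(\bar S)\le\frac3{4\ell},\qquad x_a\le\frac3{4\ell}\quad(a\ge1),\qquad x_0\le3x(S).$$

Thus $x(S)\ge\frac14(1-\frac3{4\ell})\ge\frac7{32}$. For every other $S'\in\mathcal S$,

$$x(S\setminus S')\ge\frac7{32}-\frac\ell8\cdot\frac3{4\ell}=\frac18 .$$

Run the AI, with type $A$, against MW on $\{1,\dots,n\}$ for all $T$ stages, and define every $\tau_S$ on this one run. Suppose $\tau_S\le\tau_{S'}\le T$ with $S\ne S'$. The AI plays in $S\setminus S'$ at least $\tau_S/8$ times by stage $\tau_S$, and at most $3\tau_{S'}/(4\ell)$ times by stage $\tau_{S'}$. Hence $\tau_{S'}\ge(\ell/6)\tau_S$.

If $p\ge1$ of the times $\tau_S$ are at most $T$, it follows that $(\epsilon/4)(\ell/6)^{p-1}\le1$. By the choice of $\epsilon$, this gives $p\le q/2$. So some $S$ is never triggered with probability at least $\frac12$. The actual run against type $B_S$ can be coupled to agree with this run through $\tau_S$. With probability at least $\frac12$, that partner therefore never plays $0$.

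**A socially intelligent partner.** Let $w$ be the least likely first action of the AI with type $A$. The partner opens with $w$. If the other agent also opens with $w$, the partner continues with a $(\delta,\epsilon/2,T-1)$-socially intelligent agent. For large $T$, Corollary 4.4(ii) provides one. Otherwise the partner continues with $\sigma$ for horizon $T-1$.

For large $T$ this partner is $(\delta,\epsilon,T)$-socially intelligent. Apply the preceding step to the AI conditioned on not opening with $w$. For some $S$, with probability at least $\frac12(1-\frac1N)\ge\frac13$, the partner never plays $0$ after the first stage. The AI's shortfall is then at least $\frac1{102}-\frac1T\ge\frac1{200}$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.2

At a steering stage, put

$$X_t=\langle M_t,d_t\rangle=M_t(a_t,y)-M_t(a_t,b_t).$$

Put $X_t=0$ at all other stages. Then $|X_t|\le1+2\kappa\le2$. Given the history, $a_t$ and $b_t$ are independent, and $y$ is a best response to $x_t$ under $M_t$. So $X_t$ has nonnegative conditional mean.

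By the maximal Azuma–Hoeffding inequality, all partial sums of the centred $X_t$ lie in $[-3R,3R]$, except with probability at most $2\exp(-9R^2/(8T))\le\delta$. On this event, $\sum X_t\ge-6R$ over every interval of stages.

Fix an initial segment of one run. Let $W_t$ be the value of $W$ used at stage $t$, let $\eta=N/\sqrt T$, and let $U\in[-1,1]^{N\times N}$. Clipping does not increase the Euclidean distance to $U$, so

$$\|W_{t+1}-U\|_2^2\le\|W_t-U\|_2^2-2\eta\langle U-W_t,d_t\rangle+\eta^2\|d_t\|_2^2 .$$

The run starts with $W=0$, and $\|d_t\|_2^2\le2$. Summing gives

$$\sum_t\langle U-W_t,d_t\rangle\le\frac{N^2}{2\eta}+\eta T=\tfrac32N\sqrt T .$$

Take $U=\operatorname{sgn}(D)$. Since $\hat B=M_t+\kappa W_t$,

$$\langle\hat B,D\rangle=\sum_tX_t+\kappa\sum_t\langle W_t,d_t\rangle\ge-6R+\kappa\|D\|_1-\tfrac32\kappa N\sqrt T\ge\kappa\|D\|_1-(N+6)R .$$

Replacing $\hat B$ by $B$ changes the left side by at most $\frac\kappa2\|D\|_1$. ∎

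### C.2 Proof of Theorem 4.3

Let $D_k$ be the discrepancy of phase $k$. Since $\|d_t\|_1\le2$, we have $\|D_k\|_1\le L_k$ throughout the phase. Since $\kappa\le\frac12$,

$$S_{k-1}+L_k\le\frac{5S_{k-1}}{2\kappa},\qquad L_k\le\frac{S_{k-1}+L_k}{\kappa^2}\le S_k-S_{k-1}. \tag{3}$$

Note also that $S_m=\Lambda\epsilon T$.

**Part (i).** Fix an action $a$, and let $A'_{ij}=A_{ij}-A_{aj}\in[-1,1]$. Summing over phase $k$,

$$\sum_t\big[A(a,b_t)-A(a_t,b_t)\big]=\sum_t\big[A(a,y_k)-A(a_t,y_k)\big]+\langle A',D_k\rangle\le L_k,$$

because every $a_t$ lies in $I(y_k)$. By (3), the phases together contribute at most $S_m-S_0$ to the regret. By (2), the final run of MW contributes at most $(N+1)R\le S_0$ with probability at least $1-\delta$. This proves (i).

**Part (ii).** Work on the intersection of the events of Lemmas 2.2 and 4.2, which has probability at least $1-3\delta$. The rest of the argument is deterministic. At every stage, the partner's regret against any fixed mixed strategy $z$ is at most $2R$.

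Consider $n$ consecutive steering stages with the same target $y$. Let $\bar x$ be the AI's empirical strategy on these stages, which is a distribution on $I(y)$. Let $D$ be the sum of their $d_t$. Their joint action counts are $n\bar xy^\top-D$. They therefore contribute

$$n\big[B(\bar x,z)-B(\bar x,y)\big]+\langle B,D\rangle \tag{4}$$

to the partner's regret against $z$. Also $|\langle B,D\rangle|\le\|D\|_1$.

Choose $k^*$ with $\|B-B_{k^*}\|_\infty\le\kappa/2$. By Lemma 2.6(a), $y_{k^*}=y^*$. Call phase $k$ *false* if $y_k\succ y^*$. In that case $y_k\notin Y(B)$. The false phases come first, and every other phase up to $k^*$ has target $y^*$.

Let $n_k$ be the length of phase $k$, with $n_k=0$ if it is never reached. For $k<k^*$, put $c_k=n_k$ if the phase is false and $c_k=L_k$ otherwise.

*Step 1: false phases are short.* We prove by induction that

$$S_0+\sum_{j\le k}c_j\le S_k\qquad(0\le k<k^*). \tag{5}$$

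The case $k=0$ is trivial. If phase $k$ is not false, or if $n_k=0$, the inductive step follows from (3).

Otherwise, let $z$ be a best response to the AI's empirical strategy in phase $k$. All earlier phases are false, and each of their stages contributes at least $-1$ to the regret against $z$. At the last stage of phase $k$, (4) and Lemma 2.6(b) give

$$2R\ \ge\ -\sum_{j<k}c_j+\kappa^2n_k-L_k .$$

Since $2R\le S_0$, the inductive hypothesis gives $n_k\le(S_{k-1}+L_k)/\kappa^2$. Now (3) completes the step.

*Step 2: phase $k^*$ never reaches its threshold.* Take $z=y^*$. Each earlier phase $j$ contributes at least $-c_j$ to the regret against $z$. This is immediate for false phases and follows from (4) for the others. At any stage of phase $k^*$, Lemma 4.2 and (5) give

$$2R\ \ge\ -(S_{k^*-1}-S_0)+\frac\kappa2\|D_{k^*}\|_1-(N+6)R .$$

Since $S_0=(N+9)R$,

$$\|D_{k^*}\|_1\le\frac2\kappa\,(S_{k^*-1}-R)\le L_{k^*}-4 .$$

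Thus all $T$ stages belong to phases $1,\dots,k^*$.

*Step 3: play is close to the equilibrium.* Let $t_0$ be the total length of the false phases. For $t\le t_0$, (5) gives

$$\|Z_t-t\,x^*y^{*\top}\|_1\le2t_0\le2S_{k^*-1}\le S_m .$$

For $t>t_0$, the $n=t-t_0$ stages after $t_0$ all have target $y^*$. Define $\bar x$ and $D$ for these stages as in (4). By (5) and (3),

$$V:=2R+t_0+\|D\|_1\le S_{k^*-1}+L_{k^*}\le\frac{5S_{k^*-1}}{2\kappa}.$$

Let $z$ be a best response to $\bar x$. Then (4) and Lemma 2.6(b) give

$$2R\ \ge\ -t_0+\kappa^2n\|\bar x-x^*\|_1-\|D\|_1,$$

so $n\|\bar x-x^*\|_1\le V/\kappa^2$. Therefore

$$\|Z_t-t\,x^*y^{*\top}\|_1\le2t_0+\|D\|_1+n\|\bar x-x^*\|_1\le\Big(2+\frac1{\kappa^2}\Big)V\le\frac{15\,S_{k^*-1}}{4\kappa^3}\le S_m .$$

This proves (ii). ∎
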